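# Computing Optimized Rectilinear Regions in Time Subquadratic in the Number of Nonzero Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of an optimized-gain rectilinear region, the basic step in mining two-dimensional association rules with rectilinear regions. Yoda et al. solved this problem on an $N\times N$ grid in $O(N^3)$ time. For $n$ weighted points in general position, the best published bound is $O(n^2\log^2 n)$.

In this paper we give a deterministic real-RAM algorithm that runs in $O(n^{15/8}\,\mathrm{polylog}\,n)$ time, given a list of the $n$ pixels with nonzero gain. The gains are arbitrary real numbers, and the bound does not depend on $N$. It improves on the cubic bound when $n\le N^{8/5-\delta}$ for a constant $\delta>0$, and it breaks the quadratic bound for point sets.

## 1 Introduction

### Two-Dimensional Association Rules

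A rule $((A,B)\in R)\Rightarrow C$ says that tuples whose numeric attributes $A$ and $B$ fall in a region $R$ tend to satisfy a condition $C$. Fukuda et al. (1996) search for such rules on an $N\times N$ pixel grid. A pixel with $u$ tuples, $v$ of which satisfy $C$, has *gain* $v-\tau u$ for a parameter $\tau$. With $M$ tuples, maximizing the gain for $O(\log M)$ values of $\tau$ yields their approximations to the optimized-support and optimized-confidence regions.

### Rectilinear Regions on Fine Grids

Yoda et al. (1997) proposed *rectilinear* regions, which are connected and meet each row and each column in an interval. Their Theorem 3.1 computes a rectilinear region of maximum gain in $O(N^3)$ time, and they keep this affordable by assuming $N\le\sqrt M$.

If every attribute value has its own bucket, then $N$ can reach $M$, while at most $M$ pixels have nonzero gain. A single table of their dynamic program then has quadratic size. We show that such a table need not be computed.

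### Main Results

We write $\tilde O$ to hide powers of $\log n$.

* An optimized-gain rectilinear region can be computed in $\tilde O(n^{15/8})$ time from a list of the $n$ nonzero real gains (Theorem 6.1). For $M$ tuples this is $\tilde O(M^{15/8})$, for every $\tau$ and every grid resolution.
* A maximum-weight rectilinear convex hull of $n$ points in general position with real weights can be computed within the same bound (Corollary 6.2).

On dense grids the $O(N^3)$ bound remains the better of the two. Our results are asymptotic, and we report no experiments.

We view the top and bottom of a region as two monotone paths that compete for weighted items. If we knew which items to offer to which path, the paths would be linked only by their endpoints. We therefore build, from left to right, an ordered partition of the items in which an optimal pair of paths competes inside at most one block. For each block, most decisions of the dynamic program can be fixed in advance, and only a small table remains.

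### Related Work

González-Aguilar et al. (2021) computed a maximum-weight rectilinear convex hull in $O(n^3)$ time. The closest work to ours is that of Fernández Goycoolea et al. (2026), who reduced this to $O(n^2\log^2 n)$. Both algorithms use tables of quadratic size.

We adapt several known ideas. The network in Section 3 is a variant of the small Manhattan networks of Gudmundsson et al. (2007). Optimal planar paths change monotonically with their source, which Schmidt (1998) and Klein (2005) exploit to store them compactly. We use path copying (Driscoll et al. 1989) and monotone matrix searching (Aggarwal et al. 1987). Contracting the edges on which two extreme path trees agree is the idea of Das et al. (2022). Dividing a planar problem along noncrossing optimal solutions goes back to Reif (1983).

## 2 Rectilinear Regions as Pairs of Paths

### Pixel Regions

**Definition 2.1** A nonempty set of pixels is a *rectilinear region* if it is connected through shared sides and meets every row and every column in a possibly empty interval. Its *gain* is the sum of the gains of its pixels. ∎

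The top of such a region rises and then falls, and its bottom falls and then rises. Merging a run of all-zero columns, or of all-zero rows, into one does not change the optimum. We may thus assume $N\le 2n+1$.

We unfold the two boundaries into monotone sequences.

**Definition 2.2** A *code* is a pair of nondecreasing integer sequences $q_0,\dots,q_{N+1}$ and $p_0,\dots,p_{N+1}$, with $q_x\le p_x$, such that for some $y,y'\in[0,N]$ and $c\in[1,N]$,

$$q_0\ge -1-y,\quad p_0\ge y-1,\quad q_{N+1}\le y',\quad p_{N+1}\le 2N-y', \tag{1}$$

$$q_c\ge0,\qquad p_{c+1}\le N-1. \tag{2}$$

It describes the pixel set whose column $x$ consists of the rows $j$ with $lo_x<j\le hi_x$, where

$$lo_x=\max(q_x,\,-1-q_x),\qquad hi_x=\min(p_{x+1}+1,\;2N-p_{x+1}).\qquad ∎$$

**Lemma 2.1** *Every code has $lo_x\le hi_x$ and describes a rectilinear region. Conversely, suppose a rectilinear region has a lowest pixel in column $x_B$ and a highest pixel in column $x_T\ge x_B$. Then it has a code with $q_x<0$ exactly for $x<x_B$, and $p_x\ge N$ exactly for $x>x_T+1$.*

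**Proof:** Call column $x$ *left* if $q_x<0$, *right* if $p_{x+1}\ge N$, and *middle* otherwise. By (2), column $c$ is a middle column separating the other two kinds.

Left columns have $lo_x\le y\le hi_x$ and form growing intervals. Right columns have $lo_x\le y'\le hi_x$ and form shrinking intervals. Middle columns are nonempty.

If $x$ or $x+1$ is middle, then $lo_{x+1}=q_{x+1}\le p_{x+1}<hi_x$, and moreover $hi_x\le hi_{x+1}$ or $lo_x\le lo_{x+1}$. So the two columns overlap if both are nonempty, and the set is connected. Its rows are intervals because $lo$ falls and then rises, while $hi$ does the opposite.

Conversely, let $y$ be $hi$ of the region's first column and $y'$ be $lo$ of its last. Put $lo=hi=y$ to the left of the region and $lo=hi=y'$ to its right. Set $q_x=-1-lo_x$ for $x<x_B$, and $q_x=lo_x$ otherwise. Set $p_{x+1}=hi_x-1$ for $x\le x_T$, and $p_{x+1}=2N-hi_x$ otherwise. Wherever $q_x\le p_x$ is not trivial, it says $lo_x<hi_{x-1}$. This follows from connectivity and the choice of $y,y'$. ∎

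By also treating the mirror image of the grid, we may assume $x_B\le x_T$. A nonzero pixel contributes two thresholds to each sequence. Hence the gain of a code is a constant plus $4n$ *terms* of the form $w[q_x>\ell]$ or $w[p_x>\ell]$.

### The Two-Path Problem

**Definition 2.3** We are given the following data, all of size $O(n)$.

* *Heights* $0,\dots,H$, where $H$ is a power of two.
* *Items* $i=1,2,\dots$, with distinct *levels* $\ell_i\in[0,H-1]$ and real weights $a_i,b_i$.
* *Labels* $h=1,2,\dots$, with heights $\kappa_h\le e\le\pi_h$. Here $e$ is fixed, $\pi_h$ is nondecreasing, and $\kappa_h$ is nonincreasing.
* *Final states* $(s,t)$ with $s\le t$.

A *path* is a nondecreasing sequence of heights indexed by *steps* $0,1,\dots$. An upper path $P=(p_i)$ *takes* item $i$ if $p_i\le\ell_i$. A lower path $Q=(q_i)$ takes it if $q_i>\ell_i$.

A *solution* is a triple $(h,P,Q)$ with $p_0\ge\pi_h$ and $q_0\ge\kappa_h$ in which no item is taken twice. Its value is

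$$\sum_i \big(a_i[p_i>\ell_i]+b_i[q_i>\ell_i]\big).$$

A solution on steps $0,\dots,x$ is *for the state* $(x;s,t)$ if $q_x\le s$ and $p_x\le t$. We seek a best solution for any final state, assuming that one exists. ∎

**Lemma 2.2** *For fixed $c$, finding a best code reduces to a two-path problem.*

**Proof:** Enforce (2) by two more terms of huge absolute weight. Replace each index $x$ by one step per term, with the positive terms first. Subdivide each unit interval of heights so that every term has its own level, with the negative terms lowest. Condition (1) supplies the labels and final states, and $e$ is the old height $-1$. Every code becomes a solution of the same value.

Conversely, take a solution and replace $P,Q$ by their pointwise maximum and minimum. Where $q_i>p_i$, both heights are on the same side of $\ell_i$, since item $i$ is not taken twice. The value is thus unchanged.

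For each old index, use the heights reached after its positive terms. Round a new height up if it is above a positive term of its unit interval, and down otherwise. These operations are monotone, preserve (1), and decrease no term. ∎

## 3 Optimal Single Paths

### Penalties and Ties

We replace the conditions on $p_0$ and $q_0$ by penalties $W_1\max(\pi_h-p_0,0)$ and $W_1\max(\kappa_h-q_0,0)$. We choose $W_1$ so large that the optimum is unaffected. For an infinitesimal $\varepsilon$, we subtract $\varepsilon$ from every $a_i$ and $b_i$, and add $\varepsilon^2h$ to the value. Values are stored as triples and compared lexicographically.

Replacing two paths by their pointwise maximum and minimum preserves the total of any function that is a sum over steps. For two solutions with the same label, the maximum and minimum are again solutions. If the two are optimal, so are their maximum and minimum, and the coefficient of $\varepsilon$ shows that these take the same items. We obtain:

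**(U)** *All optimal solutions for a state have the same label and take the same items. This remains true if we fix the label or forbid items to either path. It also holds for a single path.*

### A Sparse Network

After the last item, append one step without an item for each final state.

**Definition 3.1** Let $V_0$ contain all heights. For $x>0$, let $V_x$ consist of the endpoints of the dyadic intervals that contain $[\ell_x,\ell_x+1]$ or $[\ell_{x+1},\ell_{x+1}+1]$. At an appended step, use the dyadic intervals containing $s$ or $t$.

The *network* has the $O(n\log n)$ vertices $(x,y)$ with $y\in V_x$. For $x>0$, a *vertical* edge enters $(x,y)$ from $(x,y^-)$, where $y^-$ is the preceding height in $V_x$, if any. A *horizontal* edge enters it from $(x^-,y)$, where $x^-$ is the last earlier step with $y\in V_{x^-}$. This edge represents height $y$ on the steps $x^-+1,\dots,x$, and it has the corresponding weight and takes the corresponding items. ∎

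Fix the weights of one path, and let $d(x,y)$ be the best value on steps $0,\dots,x$ of a path that ends at height at most $y$.

**Lemma 3.1** *At a vertex whose horizontal edge has weight $w$,*
$$d(x,y)=\max\{d(x,y^-),\;d(x^-,y)+w\},$$
*where the first term is absent for $y=0$.*

**Proof:** Both terms are values of paths. The interval $[y^-,y]$ is dyadic. So an item $i\in(x^-,x]$ with $y^-\le\ell_i<y$ puts $y$ in both $V_{i-1}$ and $V_i$. In that case $x^-=x-1$ and $y^-=y-1$, and the claim is immediate.

Otherwise all heights in $[y^-,y]$ are interchangeable on the steps in $(x^-,x]$. If a path has height at least $y^-$ at step $x^-+1$, raise it to $y$ on these steps. If not, cap it at $y^-$. ∎

The proof also applies if $V_x$ is refined by further dyadic intervals. Thus any other point $(x,y)$ can be evaluated with $O(\log n)$ auxiliary vertices.

Call a vertex *rising* if $y=0$ or $d(x,y)>d(x,y^-)$. The *trace* to a vertex is the optimal network path that enters rising vertices horizontally and all others vertically.

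### Cuts

**Definition 3.2** A *cut* is a set $D$ of items. It charges a penalty $W_2$, far larger than all other values, whenever the upper path takes an item in $D$ or the lower path takes an item outside $D$.

Let $A_D(h,z)$ and $C_D(h,z)$ be the resulting values $d(z)$ for the upper and lower path with label $h$. The term $\varepsilon^2h$ is included in $A_D$. The *references* $A_D^*(z)$ and $C_D^*(z)$ are defined in the same way with $\pi=0$ and $\kappa=H$.

A point $z=(x,y)$ *forces* the items $i\le x$ with $\ell_i\ge y$. ∎

Comparison with a constant path shows that an optimal upper path takes only forced items of $D$, and that an optimal lower path takes only items of $D$.

A *lift* adds nondecreasing functions of the height at some steps. Increasing $\pi$ or $\kappa$ is a lift. Enlarging $D$ is a lift for both paths.

**Lemma 3.2** *Let a lift turn $d$ into $d'$.*

*(a) An optimal path to a given point still passes above every item that it passed above before the lift.*

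*(b) If $z'$ is at the same step as $z$ and higher, then $d'(z')-d(z')\ge d'(z)-d(z)$. In particular, rising vertices remain rising.*

*(c) For a lift at step 0, this inequality also holds for $z=(x,y)$ and $z'=(x',y')$ in two further cases:*

* *$x<x'$, and optimal paths to $z'$ have height at least $y$ at step $x+1$;*
* *$x'<x$, and optimal paths to $z$ have height at most $y'$ at step $x'$.*

**Proof:** Take optimal paths for $d(z')$ and $d'(z)$. On their common steps, give the maximum to $z'$ and the minimum to $z$. In each case this produces paths to $z'$ and $z$, and it shows $d'(z')+d(z)\ge d(z')+d'(z)$. For $z=z'$, the maximum is therefore optimal for $d'$, and (U) gives (a). ∎

### Searching over Labels

A *query* gives two points $z,z'$ and an interval of labels. It asks for the label in that interval that maximizes $A_D(h,z)+C_D(h,z')$.

A *scan* asks this over all labels for $k$ pairs of points. One point is fixed, and the other runs through a sequence ordered as in Lemma 3.2(b) or (c).

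**Lemma 3.3** *For one cut, we can append the steps one at a time and answer $\tilde O(n)$ queries and scans, involving $\tilde O(n)$ distinct points, in $\tilde O(n^{3/2})$ total time plus $\tilde O(k)$ per scan. A single value $A_D(h,z)$ or $C_D(h,z)$ takes $\tilde O(1)$ time.*

**Proof:** Store each vector $A_D(\cdot,z)$ and $C_D(\cdot,z)$ as a balanced tree over the labels. All trees have the same shape, subtrees are shared, and pointers carry additive offsets.

By Lemma 3.2(b), the labels for which a vertex is rising form a prefix or a suffix, which binary search finds. By Lemma 3.1, its vector joins a prefix of one earlier vector to a suffix of another, up to offsets. This creates $O(\log n)$ tree nodes, so there are $\tilde O(n)$ nodes in all.

A query splits into $O(\log n)$ pairs of nodes at equal tree positions. Compute the best label of a pair recursively from the two pairs of children, and memoize the answer.

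In a scan, the best label is monotone along the sequence by Lemma 3.2. Query the middle point, and recurse on both halves with the labels divided at the answer. This makes $k$ queries, and each internal tree position lies within only $O(\log n)$ of their intervals.

Altogether, each internal position $J$ lies within at most $r=\tilde O(n)$ query intervals. Suppose that it has $\alpha_J$ upper and $\gamma_J$ lower nodes. The number of memoized pairs is at most

$$\sum_J\min(\alpha_J\gamma_J,\,r)\le\sqrt r\sum_J\sqrt{\alpha_J\gamma_J}\le\sqrt r\sum_J(\alpha_J+\gamma_J)=\tilde O(n^{3/2}).\qquad ∎$$

## 4 Dynamic Programming within a Block

We now consider ordered partitions of the items seen so far into *blocks*. The items of level below $e$ always form the lowest block, called the *floor*. A partition is *consistent* if, whenever $i<j$ and $\ell_i>\ell_j$, the block of $j$ is not above that of $i$.

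Fix a block $S$ other than the floor. Let $D$ and $E$ be the unions of the blocks below and above it. In this section, $D$ is *forbidden* to the upper path and $E$ to the lower path.

An *intermediate trace* is a trace, for some label and some cut $D'$ with $D\subseteq D'\subseteq D\cup S$, that pays no penalty $W_2$.

### Reduced Graphs

**Definition 4.1** For the upper path, discard the vertices that force an item of $D$. A remaining vertex is *free* if

1. it is rising for $A^*_{D\cup S}$ but not for $A^*_D$, or
2. it forces an item of $S$.

For the lower path, a vertex is free if it is rising for $C^*_{D\cup S}$ but not for $C^*_D$.

All other remaining vertices after step 0 are *frozen*. A frozen vertex *retains* the edge by which both references enter it.

A *pin* is a horizontal edge that enters a free vertex and takes an item of $S$ but no forbidden item. The *size* of $S$ is $|S|$ plus the number of free vertices, where a vertex meeting both conditions counts twice. ∎

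A retained edge lies on the traces of both references. Hence it takes neither a forbidden item nor an item of $S$.

**Lemma 4.1** *If an intermediate trace takes an item of $S$, the first edge that does so is a pin. From there on, the trace enters each frozen vertex by its retained edge.*

**Proof:** Let $z=(x,y)$ be a frozen vertex that the trace reaches after taking some $j\in S$. Let $T$ be the trace up to $z$, and $d$ its value function. It suffices to show that $T$ uses the retained edge at $z$. The first assertion then follows, because retained edges take no item of $S$.

*Upper path.* If both references rise at $z$, so does $d$, by Lemma 3.2(b). Suppose that neither rises. Then an optimal path $\Gamma$ for $A^*_{D\cup S}(z)$ ends at height at most $y^-$. It takes nothing from $D\cup S$, so it is above $T$ at step $j$.

After step $j$, replace $\Gamma$ by the maximum and $T$ by the minimum of the two paths. Neither acquires a penalty. The value of $\Gamma$ cannot increase, so that of $T$ does not decrease. Since $T$ now ends at height at most $y^-$, the vertex is not rising for $d$.

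*Lower path.* If neither reference rises, neither does $d$, by Lemma 3.2(b). Suppose that both rise but $d$ does not, so that $T$ ends at height at most $y^-$. An optimal path $\Gamma$ for $C^*_D(z)$ is below $T$ at step $j$.

After step $j$, replace $\Gamma$ by the minimum and $T$ by the maximum. Again no penalty arises. Now $\Gamma$ ends at height at most $y^-$, so its value strictly decreases. The value of $T$ then strictly increases, contradicting its optimality. ∎

**Lemma 4.2** *If $S$ is divided into consecutive blocks, their sizes sum to at most the size of $S$. Each step adds $O(\log n)$ to the total size of a partition.*

**Proof:** Along a growing chain of cuts, a vertex becomes rising at most once. It meets condition 2 only for the lowest block from which it forces an item. In both cases, a vertex counted for a part of $S$ is also counted for $S$. ∎

From any vertex, follow retained edges backward until a free vertex or step 0 is reached. We call this the vertex's *anchor*, and store it with the weight traversed. Contracting these chains gives, for each path, a *reduced graph* of bounded in-degree whose nodes are the free vertices and the pins.

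### Entry Tables

Lemma 4.1 says nothing about a trace before its first pin. We summarize those parts in a table.

**Definition 4.2** The *probe* of item $i$ is the vertex $z_i=(i-1,\ell_i)$. Add to each reduced graph *entry nodes* without predecessors:

* a copy of each pin, representing a path whose first pin this is;
* a node for each probe $z_i$ with $i\in S$, representing a path to $z_i$ that takes nothing from $S$.

We also store the anchors of these probes. An *entry table* has a value for each upper entry node $u$ and lower entry node $v$, not both probes, with two properties.

1. A finite value is attained by a label and two paths that end no higher than $u$ and $v$, at the same steps. These paths take nothing forbidden, and take from $S$ exactly what $u$ and $v$ take.
2. The value is at least that of any two initial parts of intermediate traces, with a common label, that $u$ and $v$ represent. ∎

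**Lemma 4.3** *In a consistent partition, one scan gives the table values for one entry node against all pins of the other path.*

The scan uses $A_{D\cup S}$ together with $C_D$. The proof of Lemma 3.3 applies unchanged to this pair of vector families.

**Proof:** For an upper probe, use $A_{D\cup S}(h,z_i)$, and omit the probe if it forces an item of $D\cup S$. For a lower probe, use $C_D(h,z_i)$. Omitted nodes get the value $-\infty$.

For an upper pin at height $y$, let $\xi(y)+1$ be the first item of $D\cup S$ with level at least $y$. If this item precedes the pin, the pin cannot be first, and we omit it. Otherwise use $A_{D\cup S}(h,(\xi(y),y))$ plus the weight of the rest of the pin.

These points form a scan sequence when sorted by $y$. Indeed, if $y<y'$ and $\xi(y)<\xi(y')$, an optimal path to $(\xi(y'),y')$ passes above item $\xi(y)+1$. This is the first case of Lemma 3.2(c).

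For a lower pin with tail $(x,y)$, use $C_D(h,(x,y))$ plus the weight of the pin. Let $\zeta(x)$ be the least level of an item of $S\cup E$ after step $x$, so $e\le\zeta(x)<y$. By consistency, all items up to step $x$ with level at least $\zeta(x)$ belong to $S\cup E$. An optimal path passes below them, so it can be capped at $\zeta(x)$ without loss. Thus

$$C_D(h,(x,y))=C_D(h,(x,\zeta(x))).$$

For $x'<x$, an optimal path to $(x,\zeta(x))$ has height at most $\zeta(x')$ at step $x'$. By the second case of Lemma 3.2(c), the tails form a scan sequence when sorted by step.

Maximizing the sum of the two expressions over $h$ gives both properties of Definition 4.2. ∎

### Pair Tables

For an upper node $u$ and a lower node $v$, let $T(u,v)$ be the best value of an entry followed by paths in the reduced graphs to $u$ and $v$, with no item taken twice. To reach an arbitrary vertex, we use its anchor and add the stored weight. A probe can also be reached by its own entry node.

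**Lemma 4.4** *Let $S$ have size $\mu$ and a known entry table. Then $T$ can be computed in $\tilde O(\mu^2)$ time, step by step. We may also forbid more items of $S$, or require a path to take an item from a given set.*

*Every finite value belongs to a solution obeying the restrictions. It is at least the value of any such solution formed by two intermediate traces, provided that both take an item of $S$, or that one does and the other ends at the probe of an item of $S$.*

**Proof:** If $u$ and $v$ take a common item, which a range counting query detects, then $T(u,v)=-\infty$. Otherwise, if both are entry nodes, use the entry table.

In the remaining case, choose the node that is not an entry node. If neither is, choose one that starts no earlier than the other. Say it is $u$. Then

$$T(u,v)=\max_{u'\to u}\big(T(u',v)+w(u'\to u)\big).$$

This is correct because all nodes before $v$ end by the step at which $u$ starts, so they share no item with $u$.

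Forbidding items deletes pins, and a requirement adds one bit to the state. The last assertion follows from Lemma 4.1 and Definition 4.2. ∎

**Lemma 4.5** *From the reduced graphs and entry table of $S$, those of a consecutive part $S'$ of $S$ can be computed in $\tilde O(\mu^2)$ time.*

**Proof:** By Lemma 3.2(b), the references of $S'$ use the retained edge at every vertex frozen for $S$. So they can be evaluated on the reduced graphs of $S$, after we list the items of $S$ that each pin takes. This gives the free vertices, pins, and anchors of $S'$.

For the entry table, run the recurrence of Lemma 4.4 without the test for common items. Delete the pins that take an item forbidden for $S'$, and allow a pin that takes an item of $S'$ only as the last node. Intermediate traces for $S'$ are also intermediate for $S$, so Lemma 4.1 gives property 2. ∎

## 5 Ordering the Items

Fix an optimal solution $X^*=(h^*,P^*,Q^*)$ of the whole two-path problem. Its upper path takes no floor item.

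**Definition 5.1** A partition is *valid* if no item taken by $Q^*$ lies in a higher block than an item taken by $P^*$.

A *pivot* is an item $c$ that has been made a block by itself. We write $\prec c$ and $\succ c$ for the items in lower and higher blocks.

A solution is *low* for $c$ if its upper path takes an item $\preceq c$ and its lower path takes only items $\prec c$. It is *high* for $c$ if its lower path takes an item $\succeq c$ and its upper path takes only items $\succ c$. ∎

### Comparing an Item with a Pivot

The next lemma lets us maintain validity without knowing $X^*$. Let $\sigma_i$ be the state $(i-1;\ell_i,\ell_i)$.

**Lemma 5.1** *Let the partition of the items before $i$ be valid, and let $c$ be a pivot. Let $\mathcal K$ be the class of solutions for $\sigma_i$ with label $h^*$ whose paths avoid given sets $F_P$ and $F_Q$, which $P^*$ and $Q^*$ also avoid.*

*(a) Suppose that $P^*$ takes $i$, that $Q^*$ takes an earlier item $\succeq c$, and that $F_Q$ contains only items $\succ c$. Then the optimum of $\mathcal K$ is strictly better than every low solution for $\sigma_i$. Its lower path takes all the earlier items that $Q^*$ takes.*

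*(b) Suppose that $Q^*$ takes $i$, that $P^*$ takes an earlier item $\preceq c$, and that $F_P$ contains only items $\prec c$. If a high solution for $\sigma_i$ exists, then the optimum of $\mathcal K$ exists and is strictly better. Its upper path takes all the earlier items that $P^*$ takes.*

**Proof:** Let $X'$ be the part of $X^*$ before step $i$. It is optimal for $\sigma'=(i-1;q^*_i,p^*_i)$.

In (a), both heights of $\sigma'$ are at most $\ell_i$. So $X'\in\mathcal K$, and $X'$ is high by validity. Let $X$ be a low solution for $\sigma_i$.

The upper path of $X$ takes an item $\preceq c$, and at that step it is below the upper path of $X'$. After that step, give $X$ the minimum and $X'$ the maximum of these two paths. Likewise, the lower path of $X'$ takes an item $\succeq c$, and there it is above the lower path of $X$. Exchange the lower paths after that step in the same way.

Call the results $X^\downarrow$ and $X^\uparrow$. They keep the labels of $X$ and $X'$, and their total value is unchanged.

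Compared with $X'$, the upper path of $X^\uparrow$ gains no item, and its lower path gains only items $\prec c$. Hence $X^\uparrow\in\mathcal K$. Symmetrically, $X^\downarrow$ is a low solution, and it is a solution for $\sigma'$. By (U), it is strictly worse than $X'$. Therefore $X^\uparrow$ is strictly better than $X$.

Now let $\hat X$ be the optimum of $\mathcal K$. The pointwise maximum of $\hat X$ and $X'$ lies in $\mathcal K$, and their minimum is a solution for $\sigma'$. So the maximum is also optimal, and (U) gives the second claim.

In (b), both heights of $\sigma'$ exceed $\ell_i$, and $X'$ is low. Exchange it with a high solution for $\sigma_i$. This time $X^\downarrow\in\mathcal K$, while $X^\uparrow$ is a high solution for $\sigma'$. The rest follows with maximum and minimum interchanged. ∎

In the optimum of $\mathcal K$, each path is the best response to the other. Suppose that $D\subseteq F_P\subseteq D\cup S$ and $E\subseteq F_Q\subseteq S\cup E$ for a block $S$. Then both paths can be taken to be intermediate traces, so Lemma 4.4 applies.

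We will compute the value $L$ of a low solution and the value $U$ of a high solution for $\sigma_i$, using $-\infty$ when none is found. We then apply the following rule.

> **Rule.** Put $i$ below $c$ if $L\ge U$, and above $c$ otherwise.

Suppose that $U$ in case (a), and $L$ in case (b), is at least the optimum of some admissible class $\mathcal K$. Then the rule puts $i$ above $c$ in case (a) and below $c$ in case (b), as validity requires.

The rule also preserves consistency. If an earlier item $\preceq c$ has level above $\ell_i$, it is forced by $z_i$, and so $U=-\infty$.

### Sorting a Block

**Lemma 5.2** *Let $S$ be a block of size $\mu$ in a valid, consistent partition, with its reduced graphs and entry table. In $\tilde O(\mu^2)$ time, we can order $S$ linearly while preserving validity and consistency.*

**Proof:** We first describe a *split*. Suppose that the items of $S$ up to some step have been ordered, and let $c$ be one of them. We assign the later items of $S$ to the two sides of $c$, in step order, by the rule.

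Two pair tables for $S$ supply the values. For $U$, we forbid the items $\preceq c$ to the upper path and require the lower path to take an item $\succeq c$. The table for $L$ is symmetric.

In case (a), use $F_P=\{\text{items}\preceq c\}$ and $F_Q=E$. The path $Q^*$ avoids $E$, because $P^*$ takes $i\in S$ and the given partition is valid. By Lemma 5.1, the optimum of $\mathcal K$ meets the requirement, so $U$ is at least its value by Lemma 4.4. Case (b) is symmetric. A split, including Lemma 4.5 for both sides, costs $\tilde O(\mu^2)$.

To sort $S$, let $S_1$ be the earlier half of its items, ending at step $x$.

1. Sort $S_1$ recursively, ignoring all steps after $x$.
2. Split $S$ at the median of $S_1$. Continue on both sides until every item of $S_1$ is a pivot.
3. Sort the remaining blocks recursively.

Stage 2 has $O(\log n)$ levels, and by Lemma 4.2 each costs $\tilde O(\mu^2)$. A block in stage 3 has no item up to step $x$, and therefore no free vertex up to step $x$. So the sizes of all calls in stages 1 and 3 sum to at most $\mu$. The recursion has depth $O(\log n)$, which proves the bound. ∎

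### The Two-Path Algorithm

**Theorem 5.3** *The two-path problem can be solved in $\tilde O(n^{7/4})$ time.*

**Proof:** We sweep the steps and maintain a valid, consistent partition. Above the floor, it alternates between possibly empty *bands* and pivots, beginning and ending with a band. Initially there is one empty band.

For each boundary between blocks, we maintain the structure of Lemma 3.3 for the cut formed by the blocks below it. For each band, we maintain its reduced graphs, its entry table, and its pair table.

*Placing an item $i$ that is not in the floor.* For each band or pivot $S$, with $D$ below it, compute three values.

* $\Theta_S$ is the pair-table value for $\sigma_i$, or $-\infty$ if $S$ is a pivot.
* $L_S$ is the maximum of $A_D(h,z_i)+C_D(h,z_i)$ over the labels with $A_D(h,z_i)>A_{D\cup S}(h,z_i)$.
* $U_S$ is the maximum of $A_{D\cup S}(h,z_i)+C_{D\cup S}(h,z_i)$ over the labels with $C_{D\cup S}(h,z_i)>C_D(h,z_i)$.

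Values that contain a penalty $W_2$ are discarded. By (U), the two inequalities say that the respective optimal path takes an item of $S$. By Lemma 3.2(a), each defines a prefix or suffix of the labels. So $L_S$ and $U_S$ each need a binary search and one query.

For a pivot $c$, set

$$L(c)=\max_{S\preceq c}\max(\Theta_S,L_S),\qquad U(c)=\max_{S\succeq c}\max(\Theta_S,U_S).$$

These are values of low and high solutions. As $c$ moves up, $L(c)$ does not decrease and $U(c)$ does not increase. The rule therefore selects a single band for $i$.

We check that validity is preserved. In case (a) of Lemma 5.1, let $S$ be the highest block from which $Q^*$ has taken an item. Use $F_P=D$ and $F_Q=E$. The lower path of the optimum of $\mathcal K$ takes an item of $S$. If its upper path does too, its value is at most $\Theta_S$. Otherwise both paths are optimal for the cut $D\cup S$, and its value is at most $U_S$. Case (b) is symmetric.

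*Dividing a band.* Let $\mu=n^{3/4}$. When the size of a band exceeds $\mu$, sort it by Lemma 5.2. Make a pivot of the last item whose predecessors in the band form a block of at most half the band's size. Binary search finds it with $O(\log n)$ passes over the network.

The items on either side form two new bands, each of at most half the size by Lemma 4.2. We build the new structures from step 0.

*Finishing.* At the appended step for each final state, evaluate that state in every pair table, and query it for every cut. By validity, there are two possibilities. Either both paths of $X^*$ take items from the same band, or some cut contains all items taken by $Q^*$ and none taken by $P^*$. In both cases we obtain the value of $X^*$.

Backtracking in a pair table identifies the band items taken by the lower path, and hence a suitable cut. One query and two traces for that cut recover an optimal solution.

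*Running time.* A new band must gain $\Omega(\mu)$ in size before it is divided, and the total gain is $O(n\log n)$. So only $K=\tilde O(n/\mu)$ bands and cuts are ever created. Each is involved in $\tilde O(n)$ queries and scans, and each band needs $\tilde O(\mu^2)$ further time. The total is

$$\tilde O\big(K(n^{3/2}+\mu^2)\big)=\tilde O(n^{7/4}).\qquad ∎$$

## 6 Optimized-Gain Rectilinear Regions

It remains to choose the column $c$ in (2).

**Theorem 6.1** *Given a list of the $n$ pixels with nonzero gain, an optimized-gain rectilinear region can be computed deterministically in $\tilde O(n^{15/8})$ time on the real RAM, for arbitrary real gains and any grid size.*

**Proof:** Give each index $1,\dots,N+1$ a *load* equal to one plus its number of terms. Build a binary tree of index intervals, called *windows*, by removing a weighted median from each window.

Assign a region to the deepest window that contains $[x_B,x_T+1]$. This interval contains the median $x$ of that window. By Lemma 2.1, the region then has a code with $c=x$ or $c=x-1$, where both $c$ and $c+1$ lie in the window. We try both choices.

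There are $\tilde O(n^{1/8})$ windows of load above $n^{7/8}$. For each, apply Lemma 2.2 and Theorem 5.3 to the whole grid. This costs $\tilde O(n^{15/8})$.

Now consider a window of load $m\le n^{7/8}$. Work in the instance of Lemma 2.2, calling the old heights by their old names. Divide the heights into $O(m)$ classes at the levels of the window's items, making $-1,0,N-1,N$ classes by themselves. A region assigned to this window has

$$q\le-1\le p\le N-1\ \text{ before the window},\qquad 0\le q\le N\le p\ \text{ after it}.$$

In these ranges the paths cannot take a common item.

For all class tops $s\le-1$ and $t\le N-1$, tabulate the best value of the steps before the window. This takes $O(m)$ scans of one global structure from Lemma 3.3, built without cut penalties.

For all class bottoms $s\ge0$ and $t\ge N$, similarly tabulate the best value of the steps after the window. Here we use the instance rotated by $180^\circ$, whose labels are the final states.

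Build the network of the window over the classes, with all classes as vertices at both ends. Apply the recurrence of Lemma 4.4, with every vertex and horizontal edge as a node and the first table as the entry table. Add the second table at the end. This costs $\tilde O(m^2)$ and covers every region assigned to the window.

The best result is realized by actual paths. Each path ends in a different class from the one in which it starts. It can therefore use the bottom of its last class and the top of every other class.

The loads at each depth sum to $O(n)$. So the small windows need $\tilde O(n)$ scans and $\tilde O(n\cdot n^{7/8})$ time in all. ∎

The *rectilinear convex hull* of a point set is the complement of the union of the open axis-parallel quadrants that miss the set.

**Corollary 6.2** *Given $n$ points with real weights, no two sharing a coordinate, we can find in $\tilde O(n^{15/8})$ time a subset whose rectilinear convex hull contains the maximum total weight.*

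**Proof:** Put the point of ranks $(i,j)$ on pixel $(2i,2j)$ of a grid with side $2n+1$. A pixel outside a rectilinear region has a closed quadrant that misses the region. So the hull of the input points in a region contains no further input point.

Conversely, let $T$ be the nonempty set of input points in some hull. Choose a rectilinear region $R\supseteq T$ with the fewest input points, and suppose it contains an input point $z\notin T$. Some closed quadrant at $z$ misses $T$, say the upper left one. Delete that quadrant from $R$.

The part of $R$ below $z$ is connected, and so is the part to its right. If both are nonempty and they are disjoint, join them by extending the top row of the first and the leftmost column of the second until these meet.

Rows and columns remain intervals, because $R$ was rectilinear and contained $z$. The added pixels lie in an odd row or column, so they hold no input point. This contradicts the choice of $R$. Thus the two problems have the same optimum, and Theorem 6.1 applies. ∎

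## References

Aggarwal, A.; Klawe, M.; Moran, S.; Shor, P.; and Wilber, R. 1987. Geometric applications of a matrix-searching algorithm. *Algorithmica* 2:195–208.

Das, D.; Kipouridis, E.; Probst Gutenberg, M.; and Wulff-Nilsen, C. 2022. A simple algorithm for multiple-source shortest paths in planar digraphs. In *Proc. Symposium on Simplicity in Algorithms*.

Driscoll, J.; Sarnak, N.; Sleator, D.; and Tarjan, R. 1989. Making data structures persistent. *Journal of Computer and System Sciences* 38:86–124.

Fernández Goycoolea, J.; Herrera, L. H.; Pérez-Lantero, P.; and Seara, C. 2026. Near-quadratic algorithms for maximum rectilinear convex subsets. arXiv:2612.33500.

Fukuda, T.; Morimoto, Y.; Morishita, S.; and Tokuyama, T. 1996. Data mining using two-dimensional optimized association rules: Scheme, algorithms, and visualization. In *Proc. ACM SIGMOD Conference*, 13–23.

González-Aguilar, H.; Orden, D.; Pérez-Lantero, P.; Rappaport, D.; Seara, C.; Tejel, J.; and Urrutia, J. 2021. Maximum rectilinear convex subsets. *SIAM Journal on Computing* 50:145–170.

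Gudmundsson, J.; Klein, O.; Knauer, C.; and Smid, M. 2007. Small Manhattan networks and algorithmic applications for the earth mover's distance. In *Proc. 23rd European Workshop on Computational Geometry*.

Klein, P. 2005. Multiple-source shortest paths in planar graphs. In *Proc. 16th ACM-SIAM Symposium on Discrete Algorithms*, 146–155.

Reif, J. 1983. Minimum s-t cut of a planar undirected network in $O(n\log^2 n)$ time. *SIAM Journal on Computing* 12:71–81.

Schmidt, J. 1998. All highest scoring paths in weighted grid graphs and their application to finding all approximate repeats in strings. *SIAM Journal on Computing* 27:972–992.

Yoda, K.; Fukuda, T.; Morimoto, Y.; Morishita, S.; and Tokuyama, T. 1997. Computing optimized rectilinear regions for association rules. In *Proc. Third International Conference on Knowledge Discovery and Data Mining*, 96–103.
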